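\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\har}{\rightleftharpoons}
\newcommand{\rev}{^{\mathrm{rev}}}

\title{Sparse DAGs Whose Restricted Independence Maps\\ Are Almost Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derumigny, Horsman and Kurowicka described the minimal trails of directed acyclic graphs (DAGs) with no active cycle. Every DAG can be brought into this class by making it complete. We show that for some DAGs of bounded degree almost nothing better is possible. For every $\Delta$ and all sufficiently large $n$, there is a DAG with $n$ nodes and maximum degree at most $\Delta$ such that each of its independence maps (on the same nodes) with no active cycle has only $O(\Delta^{-1/80}n^2)$ non-adjacent pairs. The dependence on $\Delta$ is optimal up to the value of the exponent.
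\end{abstract}

\section{Introduction}

A Bayesian Network uses a directed acyclic graph (DAG) to record conditional independences between random variables. They are obtained by d-separation, that is, by checking which trails of the graph are blocked \cite{KF,Pearl}. Adjacent nodes are never d-separated, so the graph is informative only to the extent that arcs are missing.

Derumigny, Horsman and Kurowicka \cite{DHK} showed that minimal activated trails have a simple form in \emph{restricted} DAGs, those with no active cycle. An active cycle is a chordless undirected cycle, of length at least four, with exactly one converging connection. The restriction comes from pair-copula Bayesian Networks, where it is necessary for evaluating the density without integration \cite{PCBN}.

There is an evident way to try to extend these results to an arbitrary DAG $G$. One replaces $G$ by a restricted DAG $H$ on the same nodes, all of whose d-separations hold in $G$. Such an $H$ is called a restricted independence map of $G$. For the diamond graph one added arc is enough \cite[Remark~3.1]{DHK}. In general one may also change the order of the nodes, and the complete DAG is always available. The question is how many pairs of nodes can be kept non-adjacent when $G$ is sparse.

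We prove that in the worst case almost none can (Theorem~\ref{thm:main}). For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a DAG with $n$ nodes and maximum degree polynomial in $1/\varepsilon$ whose restricted independence maps all have at least
\[
(1-\varepsilon)\binom n2
\]
arcs. The degree must grow as a power of $1/\varepsilon$ (Proposition~\ref{prop:upper}). We know of no earlier superlinear lower bound for this problem.

The closest earlier result concerns chordal graphs. Lipton, Rose and Tarjan \cite{LRT} showed that random graphs of large constant average degree have only almost complete chordal supergraphs. Every DAG with a chordal skeleton is restricted, so the skeletons of our examples have this property too. However, the restricted class also contains all transitive DAGs, and expansion, which drives the chordal bound, gives nothing here. Indeed, orient any graph of bounded degree according to a proper colouring with a bounded number of colours. The transitive closure is then restricted and has $O(n)$ arcs.

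Our approach replaces expansion by a directed property: every set of nodes has a member from which almost all of the set can be reached without leaving it. Independence maps inherit this property. The main step shows that a restricted DAG with this property is almost complete. If it were not, cliques late in the order would force larger cliques early in the order. These would force still larger late cliques, and so on without end. Sparse DAGs with the property are obtained by adapting Schnitger's construction of grates \cite{Schnitger}.

Section~\ref{sec:graphs} fixes the terminology and Section~\ref{sec:rooted} introduces the property above. Section~\ref{sec:treks} draws consequences from the absence of active cycles, and Section~\ref{sec:dense} contains the argument with cliques. The examples are built in Section~\ref{sec:sparse}. The lower bound and its limits are given in Section~\ref{sec:main}.

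\section{Directed graphs}\label{sec:graphs}

All DAGs have a node set $V$ of size $n$. Each DAG is given a \textbf{well-order} $<$, in which parents precede their children. For sets of nodes, $U<W$ means that every node of $U$ precedes every node of $W$. The set of parents of $v$ is $pa(v)$, and the \textbf{degree} of $v$ is the number of nodes adjacent to it. A \textbf{clique} is a possibly empty set of pairwise adjacent nodes.

A \textbf{path} follows the directions of the arcs, whereas a \textbf{trail} $v_1\har\cdots\har v_m$ may use arcs in either direction. Both consist of distinct nodes and may have only one node. They lie \textbf{within} $U$ if all their nodes belong to $U$. A \textbf{chord} of a trail or cycle is an arc joining two of its non-consecutive nodes. There is a \textbf{converging connection} at $v_i$ if $v_{i-1}\to v_i\leftarrow v_{i+1}$. A trail with no converging connection is a \textbf{trek}.

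\begin{definition}[Restricted DAG \cite{DHK}]
An \textbf{active cycle} is a chordless cycle of the underlying undirected graph that has at least four nodes and exactly one converging connection. A DAG with no active cycle is \textbf{restricted}.
\end{definition}

An undirected cycle has exactly one converging connection if and only if it consists of two paths with the same first node and the same last node. Hence, if $H$ is restricted, so is the DAG $H\rev$ obtained by reversing all arcs and the well-order.

\begin{definition}[Independence map]
A set $Z$ \textbf{blocks} a trail if the trail has a non-converging inner node in $Z$, or a converging node that is not in $Z$ and has no descendant in $Z$. It \textbf{d-separates} two nodes outside $Z$ if it blocks all trails between them. A DAG $H$ is an \textbf{independence map} of a DAG $G$ on the same nodes if every d-separation in $H$ holds in $G$.
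\end{definition}

Every DAG obtained from $G$ by adding arcs is an independence map of $G$. In general, though, $G$ and $H$ need not have a common well-order. We will use the standard fact that $pa(v)$ d-separates $v$ from each earlier node outside $pa(v)$ \cite{Pearl}.

\section{Rooted sets of nodes}\label{sec:rooted}

We begin with the property that takes the place of expansion.

\begin{definition}[Rooted set]
A set $S\subseteq V$ is \textbf{rooted} if it is empty, or if some node of $S$ has a path within $S$ to every node of $S$. For a real $t\ge0$, a DAG is \textbf{$t$-rooted} if every $U\subseteq V$ has a rooted subset with at least $|U|-t$ nodes.
\end{definition}

Any two nodes of a rooted set are joined by a trek within that set. To find one, take paths from the root to both nodes and start them at their last common node. This observation lets us pass from a DAG to all its independence maps.

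\begin{lemma}\label{lem:inherit}
If $G$ is $t$-rooted, then every independence map $H$ of $G$ is $t$-rooted.
\end{lemma}

\begin{proof}
We show that a nonempty set $S$ that is rooted in $G$ is rooted in $H$. Let $s$ be its first node in the well-order of $H$, and let $v\in S\setminus\{s\}$. Suppose that the set $Z$ of parents of $v$ in $H$ is disjoint from $S$. Then $Z$ d-separates $s$ and $v$ in $H$, and therefore in $G$. But $G$ has a trek between $s$ and $v$ within $S$, and $Z$ does not block it. Thus, in $H$, every node of $S\setminus\{s\}$ has a parent in $S$. Following such parents always leads to $s$.
\end{proof}

For $u\in U$ and $w\notin U$, we call the pair $(u,w)$ \textbf{linked through} $U$ if there is a path within $U$ from $u$ to a parent of $w$. The next lemma says that few pairs fail to be linked.

\begin{lemma}\label{lem:linked}
Let $U<W$ in a $t$-rooted DAG. At most $2t|W|+t|U|\le2tn$ pairs in $U\times W$ are not linked through $U$.
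\end{lemma}

\begin{proof}
Let $D(u)$ be the set of nodes reached from $u$ by paths within $U$, and put $Y=\{u\in U:|D(u)|\le t\}$. A rooted subset of $Y$ has at most $t$ nodes, so $|Y|\le2t$.

For $u\in U\setminus Y$, let $W_u$ be the set of $w\in W$ for which $(u,w)$ is not linked. No arc joins $D(u)$ and $W_u$, so every rooted subset of $D(u)\cup W_u$ misses one of these two sets entirely. Some rooted subset misses at most $t$ nodes, and $|D(u)|>t$. Hence $|W_u|\le t$.
\end{proof}

As a consequence, the property survives reversal, with a weaker parameter.

\begin{lemma}\label{lem:reverse}
Let $1/n\le\rho\le1$. If $H$ is $\rho n$-rooted, then $H\rev$ is $5\sqrt\rho\,n$-rooted.
\end{lemma}

\begin{proof}
Let $U\subseteq V$ and $m=\lceil\sqrt\rho\,n\rceil\le2\sqrt\rho\,n$. If $|U|\le m$, the empty subset suffices. Otherwise let $W$ consist of the last $m$ nodes of $U$ in $H$. By Lemma~\ref{lem:linked}, applied to $U\setminus W$ and $W$, some $w\in W$ belongs to at most $2\rho n+\rho n^2/m\le3\sqrt\rho\,n$ unlinked pairs. The nodes having a path to $w$ within $U$ form a rooted set of $H\rev$. It misses at most $m+3\sqrt\rho\,n$ nodes of $U$.
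\end{proof}

\section{About treks in restricted DAGs}\label{sec:treks}

The absence of active cycles is used only through the following lemma. Its two parts are variants of Lemma~4.4 and Theorem~4.1 of \cite{DHK}, and we include the short proof.

\begin{lemma}\label{lem:local}
Let $S$ be a rooted set in a restricted DAG.
\begin{itemize}
\item[(i)] If $S<\{x\}$ and $S\cap pa(x)=\emptyset$, then the parents of $x$ that have a parent in $S$ form a clique.
\item[(ii)] Let $x,x'$ be adjacent and $S<\{x,x'\}$. If $S$ meets both $pa(x)$ and $pa(x')$, then it meets $pa(x)\cap pa(x')$.
\end{itemize}
\end{lemma}

\begin{proof}
Shortening a trek along a chord $u\to v$ gives a trek. Indeed, a converging connection could only appear at $v$. In that case the discarded part of the trek would be a path from $v$ to $u$, which contradicts acyclicity.

\textbf{(i):} Suppose that two such parents $q,q'$ are not adjacent. The set $S\cup\{q,q'\}$ is rooted, so we can take a shortest trek between $q$ and $q'$ within it. This trek has no chord and has at least one inner node. Its inner nodes lie in $S$, so they are not adjacent to $x$. Hence $x\leftarrow q\har\cdots\har q'\to x$ is an active cycle, a contradiction.

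\textbf{(ii):} We may assume that $x\to x'$. Among all treks within $S$ from a parent of $x$ to a parent of $x'$, take a shortest one, $p\har\cdots\har p'$. It has no chord, its only node adjacent to $x$ is $p$, and its only node adjacent to $x'$ is $p'$. If $p\ne p'$, then $x'\leftarrow x\leftarrow p\har\cdots\har p'\to x'$ is an active cycle. Therefore $p=p'$.
\end{proof}

Part (i) provides a clique that cuts a rooted set off from one later node. With part (ii), we now find a single clique that does this for many nodes of a later clique at once.

\begin{lemma}\label{lem:screen}
Let $H$ be restricted and $t$-rooted, let $X$ be a clique with $k\ge1$ nodes, and let $U<X$. Suppose that every node of $X$ is non-adjacent to at least $d>0$ nodes of $U$. Then there is a clique $Q\subseteq U$ such that at least
\[
k\Big(\frac{d^2}{2n}-2t\Big)
\]
pairs in $(U\setminus Q)\times X$ are not linked through $U\setminus Q$.
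\end{lemma}

\begin{proof}
For $x,y\in X$, possibly equal, put $N_{xy}=U\setminus(pa(x)\cup pa(y))$. Let $S_{xy}=S_{yx}$ be a largest rooted subset of $N_{xy}$. It misses at most $t$ nodes of $N_{xy}$, and it contains every node of $N_{xy}$ that has a parent in it. We say that $x$ \emph{screens} $y$ if every path within $U$ from $S_{xy}$ to $pa(y)$ meets $pa(x)$. In particular, every node screens itself.

Of any two distinct nodes $x,y\in X$, at least one screens the other. Otherwise there are two paths within $U$ starting in $S_{xy}$: one ends in $pa(y)$ and avoids $pa(x)$, and the other ends in $pa(x)$ and avoids $pa(y)$. Their union with $S_{xy}$ is rooted and contains no common parent of $x$ and $y$. This contradicts Lemma~\ref{lem:local}(ii).

By the Cauchy--Schwarz inequality,
\[
\sum_{x,y\in X}|N_{xy}|=\sum_{u\in U}\big|\{x\in X:u\notin pa(x)\}\big|^2\ge\frac{(kd)^2}{n}.
\]
The ordered pairs $(x,y)$ in which $x$ screens $y$ contribute at least half of this sum. We can therefore fix $x\in X$ with
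\begin{equation}\label{eq:screen}
\sum_{y:\ x\text{ screens }y}|N_{xy}|\ge\frac{kd^2}{2n}.
\end{equation}
Let $Q$ be the set of nodes of $U\cap pa(x)$ that have a parent in $S_{xx}$. It is a clique by Lemma~\ref{lem:local}(i).

Suppose that $x$ screens $y$, and let $u\in S_{xx}\cap S_{xy}$. Then $u\notin pa(x)$, so $u\in U\setminus Q$. Every path within $U$ from $u$ to $pa(y)$ meets $pa(x)$. The nodes before its first node in $pa(x)$ all lie in $S_{xx}$, so that first node is in $Q$. Hence $(u,y)$ is not linked through $U\setminus Q$. Since $N_{xy}\subseteq N_{xx}$, there are at least $|N_{xy}|-2t$ such nodes $u$. Summing over $y$ and using \eqref{eq:screen} completes the proof.
\end{proof}

\section{Density of restricted DAGs with large rooted sets}\label{sec:dense}

By Lemma~\ref{lem:linked}, deleting nodes cannot leave many unlinked pairs. So the cliques $Q$ produced by Lemma~\ref{lem:screen} must be larger than the cliques $X$ that produce them. The same holds in the reverse direction, and the next proof plays the two directions against each other.

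\begin{lemma}\label{lem:twosides}
Let $H$ be restricted, and let both $H$ and $H\rev$ be $t$-rooted. Let $U<W$ be nonempty and $d>0$. If every node in either set is non-adjacent to at least $2d$ nodes of the other set, then $d^4\le128\,tn^3$.
\end{lemma}

\begin{proof}
Put $a=d^2/(8n)$, so that $a\le d\le n$. We must show that $a^2\le2tn$. This is clear if $a\le t$, so assume that $a>t$.

Let $k$ be the largest integer such that one of $U$ and $W$ contains disjoint cliques of size $k$ covering at least $a$ nodes. It exists because $k=1$ qualifies. The assumptions are invariant under reversing $H$ and exchanging $U$ with $W$, so we may assume that these cliques lie in $W$. Keep $p$ of them, $X_1,\dots,X_p$, where
\[
(p-1)k<a\le pk.
\]

Remove from $U$ a maximal family of disjoint cliques of size $k+1$, and call the remainder $U_0$. By the choice of $k$, fewer than $a\le d$ nodes are removed. Thus every node of $W$ is non-adjacent to at least $d$ nodes of $U_0$, and every clique in $U_0$ has at most $k$ nodes.

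Apply Lemma~\ref{lem:screen} to $U_0$ and $X_i$. We obtain $Q_i\subseteq U_0$ with $|Q_i|\le k$, and at least $k(4a-2t)$ pairs in $(U_0\setminus Q_i)\times X_i$ that are not linked through $U_0\setminus Q_i$. Let
\[
U_1=U_0\setminus(Q_1\cup\dots\cup Q_p).
\]
Passing from $U_0\setminus Q_i$ to $U_1$ removes at most $(p-1)k<a$ nodes, and hence fewer than $ka$ of these pairs. So at least $k(3a-2t)\ge ka$ pairs in $U_1\times X_i$ are not linked through $U_1$. Summing over $i$ gives at least $pka\ge a^2$ such pairs in $U_1\times W$. Lemma~\ref{lem:linked} now yields $a^2\le2tn$.
\end{proof}

It remains to count the non-adjacent pairs along the well-order.

\begin{theorem}\label{thm:dense}
Let $1/n\le\rho\le1$. A restricted $\rho n$-rooted DAG with $n$ nodes has at most $10\rho^{1/16}n^2$ non-adjacent pairs.
\end{theorem}

\begin{proof}
Put $\tau=5\sqrt\rho$. By Lemma~\ref{lem:reverse}, the DAG and its reverse are $\tau n$-rooted. Cut the well-order at any point, and consider the bipartite graph formed by the non-adjacent pairs that cross the cut. Since $2\cdot128^{1/4}<7$, Lemma~\ref{lem:twosides} shows that each of its nonempty subgraphs has a node of degree at most $7\tau^{1/4}n$. Deleting such nodes one at a time, we see that at most $7\tau^{1/4}n^2$ non-adjacent pairs cross the cut.

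Now divide the well-order into $m=\lceil\tau^{-1/8}\rceil$ intervals with at most $\lceil n/m\rceil$ nodes each. At most $n^2/(2m)$ pairs lie inside an interval, and every other pair crosses one of $m-1$ cuts. The number of non-adjacent pairs is therefore at most
\[
\frac{n^2}{2m}+7(m-1)\tau^{1/4}n^2\le\frac{15}{2}\tau^{1/8}n^2\le10\rho^{1/16}n^2. \qedhere
\]
\end{proof}

\section{Sparse DAGs with large rooted sets}\label{sec:sparse}

We now construct $\rho n$-rooted DAGs of bounded degree. The plan is due to Schnitger \cite{Schnitger}: first obtain paths of polynomial length that survive deletions, then join them by random arcs. The use of random arcs at all dyadic scales goes back to Erd\H{o}s, Graham and Szemer\'edi \cite{EGS}, and Blocki and Cinkoske \cite{BC} strengthened Schnitger's connectivity property. We need a version that tolerates the deletion of all but a small fraction of the nodes, with a polynomial bound on the degree, so we give a full proof.

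In this section $V=\{1,\dots,n\}$, and arcs are chosen among the \textbf{forward pairs} $(u,v)$, $u<v$. Constants in the $O$-notation are absolute. All random choices are made through the next lemma.

\begin{lemma}\label{lem:hit}
Consider a probability distribution on forward pairs and at most $e^M$ sets of pairs, each of probability at least $\theta>0$. Then some set of at most $M/\theta+1$ pairs meets all of them.
\end{lemma}

\begin{proof}
A sample of $\lfloor M/\theta\rfloor+1$ independent pairs misses a given set with probability less than $e^{-M}$. Apply the union bound.
\end{proof}

For $N=2^h$, view $1,\dots,N$ as the leaves of a complete binary tree, from left to right. Define a distribution $\pi$ on pairs $a<b$ of leaves by the following uniform choices. Take one of the $h$ levels of internal vertices and a vertex $\nu$ on that level. Then take a leaf $a$ below the left child of $\nu$ and a leaf $b$ below its right child. We say that such a pair \emph{splits} at $\nu$. An \textbf{inversion} of an integer-valued function $g$ on a set $A$ of leaves is a pair $a<b$ in $A$ with $g(a)\ge g(b)$.

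\begin{lemma}\label{lem:inv}
Let $0<\alpha\le1$ and let $N=2^h$ be sufficiently large in terms of $\alpha$. If $|A|\ge\alpha N$ and $g$ takes at most $N^{3/5}$ values on $A$, then the set of inversions of $g$ has $\pi$-probability at least $\alpha^2/3200$.
\end{lemma}

\begin{proof}
For every internal vertex $\nu$, choose a maximal family of disjoint inversions that split at $\nu$. Let $\mu_\nu$ be its size, and call its $2\mu_\nu$ leaves \emph{marked at} $\nu$. By maximality, the leaves of $A$ below $\nu$ that are not marked at $\nu$ and have a given value of $g$ all lie below the same child of $\nu$. Call that child the default for this value, choosing arbitrarily if there are no such leaves.

A leaf of $A$ is determined by its value and by the set of levels at which its route from the root departs from the default. At each such level the leaf is marked. The binary entropy of $1/20$ is less than $3/10$, so there are at most $N^{3/10}$ sets of at most $h/20$ levels. Hence at most $N^{9/10}\le\alpha N/2$ leaves of $A$ are marked at most $h/20$ times. It follows that $\sum_\nu\mu_\nu\ge\alpha Nh/80$.

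If the inversions $(a,b)$ and $(a',b')$ split at $\nu$ and $g(a)\ge g(a')$, then $(a,b')$ is also an inversion. So at least $\mu_\nu^2/2$ inversions split at $\nu$. Each has probability $4/(Nhs_\nu)$, where $s_\nu$ is the number of leaves below $\nu$. Since $\sum_\nu s_\nu=Nh$, the Cauchy--Schwarz inequality bounds the total probability from below by
\[
\frac{2}{Nh}\sum_\nu\frac{\mu_\nu^2}{s_\nu}\ge2\Big(\frac{\sum_\nu\mu_\nu}{Nh}\Big)^2\ge\frac{\alpha^2}{3200}. \qedhere
\]
\end{proof}

We use inversions to force a long path within every large set.

\begin{lemma}\label{lem:paths}
Let $0<\sigma<1$, let $n$ be sufficiently large in terms of $\sigma$, and put $\ell=\lceil\sqrt n\,\rceil$. There is a set of $O(\sigma^{-4}n)$ forward arcs such that every $U\subseteq V$ with $|U|\ge\sigma n$ contains a path with $2\ell$ nodes.
\end{lemma}

\begin{proof}
Choose $N=2^h$ with $n/\log_2n\le N<2n/\log_2n$, and put $k=\lfloor n/N\rfloor$ and $r=\lceil\sigma k/12\rceil$. For large $n$ we have $4r\le\sigma k/2$, $N\le\sigma n/4$ and $2\ell\le N^{3/5}$. Divide the first $Nk$ nodes into $N$ consecutive \emph{columns} of size $k$. Fewer than $N$ nodes are left over. We choose two kinds of arcs.

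\emph{Arcs inside columns.} In each column we require an arc from $F$ to $F'$ for all subsets $F<F'$ of size $r$. There are at most $3^k$ sets $F\times F'$. Each has probability at least $(\sigma/12)^2$ under the uniform distribution on the forward pairs of the column. By Lemma~\ref{lem:hit}, $O(\sigma^{-2}k)$ arcs per column suffice.

\emph{Arcs between columns.} A \emph{pattern} consists of a set $A$ of at least $\sigma N/4$ columns, a function $g:A\to\{1,\dots,2\ell\}$, and two disjoint subsets $I_a,O_a$ of size $r$ in each column $a\in A$. There are at most $(2\ell+1)^N3^n\le12^n$ patterns. For each pattern we require an arc from $O_a$ to $I_b$ for some inversion $(a,b)$ of $g$. Draw two columns from $\pi$, and then a uniform node in each. By Lemma~\ref{lem:inv}, the resulting pair meets the requirement of a given pattern with probability at least $(\sigma/4)^2(\sigma/12)^2/3200$. By Lemma~\ref{lem:hit}, $O(\sigma^{-4}n)$ arcs suffice.

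Suppose now that $|U|\ge\sigma n$ and that $U$ contains no path with $2\ell$ nodes. For $v\in U$, let $f(v)<2\ell$ be the largest number of nodes on a path within $U$ that ends at $v$. Then $f$ increases strictly along arcs within $U$. Let $A$ be the set of columns with at least $\sigma k/2$ nodes of $U$. From $\sigma n\le N+\sigma n/2+k|A|$ we get $|A|\ge\sigma N/4$.

In each column $a\in A$, choose subsets $F<F'$ of $U$ of size $2r$. Let $I_a$ consist of $r$ nodes of $F$ with the smallest values of $f$, and $O_a$ of $r$ nodes of $F'$ with the largest values. There is an arc $u\to v$ from $F\setminus I_a$ to $F'\setminus O_a$. Put $g(a)=f(u)$. Then
\[
f\le g(a)\ \text{ on }I_a,\qquad f\ge f(v)>g(a)\ \text{ on }O_a.
\]
We have defined a pattern, so some arc goes from $O_a$ to $I_b$ with $g(a)\ge g(b)$. The function $f$ decreases along this arc, a contradiction.
\end{proof}

Two further sets of arcs turn long paths into large rooted sets.

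\begin{theorem}\label{thm:sparse}
There is an absolute constant $C_1$ such that, for every $0<\rho<1$ and all $n$ sufficiently large in terms of $\rho$, some $\rho n$-rooted DAG with $n$ nodes has maximum degree at most $C_1\rho^{-5}$.
\end{theorem}

\begin{proof}
Put $\sigma=\rho/8$ and start with the arcs of Lemma~\ref{lem:paths}. Let $q=\lceil\sigma n/(2\ell)\rceil$, so that $q^2\le n$ for large $n$.

First, we ensure that every $U$ with $|U|\ge5\sigma n$ has a rooted subset of size at least $\sigma n/4$. Split $U$ into $U_1<U_2$, each of size at least $2\sigma n$. Since $2\ell(q-1)<\sigma n$, repeated use of Lemma~\ref{lem:paths} gives disjoint paths $P_1,\dots,P_q$ within $U_1$ and $P'_1,\dots,P'_q$ within $U_2$, each with $2\ell$ nodes. Fix these paths for every $U$. Let $B_{ij}$ be the set of pairs from a node of $P_i$ to one of the first $\ell$ nodes of $P'_j$.

For any set $J$ of at least $q^2/2$ index pairs, $\bigcup_{(i,j)\in J}B_{ij}$ contains at least $q^2\ell^2\ge\sigma^2n^2/4$ forward pairs. There are at most $4^n$ choices of $(U,J)$. By Lemma~\ref{lem:hit} with the uniform distribution, we can add $O(\sigma^{-2}n)$ arcs meeting all these unions. Then, for every $U$, more than half of the sets $B_{ij}$ contain an arc. So for some $i$, the first node of $P_i$ reaches, within $U$, the last $\ell$ nodes of at least $q/2$ paths $P'_j$. The nodes that it reaches within $U$ form a rooted set of size at least $q\ell/2\ge\sigma n/4$.

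Next, again by Lemma~\ref{lem:hit}, add $O(\sigma^{-2}n)$ arcs so that any two sets $F<F'$ of size at least $\sigma n/4$ are joined by an arc. If $|U|>6\sigma n$, then the first $\lceil5\sigma n\rceil\le6\sigma n$ nodes of $U$ contain a rooted set $S$ of size at least $\sigma n/4$. Fewer than $\sigma n/4$ of the remaining nodes of $U$ have no parent in $S$, and all the others can be added to $S$. Hence the DAG is $7\sigma n$-rooted.

Finally, the DAG has at most $C_0\sigma^{-4}n$ arcs, for an absolute constant $C_0$. The set $D$ of nodes of degree greater than $2C_0\sigma^{-5}$ therefore has size at most $\sigma n$. Delete all arcs incident to $D$. Applying the previous paragraph to $U\setminus D$ shows that the resulting DAG is $8\sigma n$-rooted.
\end{proof}

\section{Restricted independence maps of sparse DAGs}\label{sec:main}

We can now prove the lower bound.

\begin{theorem}\label{thm:main}
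There is an absolute constant $C$ with the following property. For every integer $\Delta\ge1$ and all $n$ sufficiently large in terms of $\Delta$, there is a DAG $G$ with $n$ nodes and maximum degree at most $\Delta$ such that every restricted independence map of $G$ has at least
\[
\binom n2-C\Delta^{-1/80}n^2
\]
arcs.
\end{theorem}

\begin{proof}
Put $\rho=(C_1/\Delta)^{1/5}$ and $C=10C_1^{1/80}$, so that $C\Delta^{-1/80}=10\rho^{1/16}$. If $\rho\ge1$, there is nothing to prove. Otherwise take $G$ from Theorem~\ref{thm:sparse}. Its independence maps are $\rho n$-rooted by Lemma~\ref{lem:inherit}, and Theorem~\ref{thm:dense} applies to those that are restricted.
\end{proof}

\begin{remark}
In $G$, all but at most $\Delta n/2$ pairs of nodes are d-separated by a set of size at most $\Delta$, namely the parents of the later node. In a restricted independence map, all but at most $C\Delta^{-1/80}n^2$ pairs are adjacent. For such a pair and any conditioning set, the minimal trail in the sense of \cite{DHK} is a single arc.
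\end{remark}

\begin{remark}
There is a Gaussian distribution whose conditional independences are exactly the d-separations of $G$ \cite{SGS}. The DAG of any Bayesian Network for this distribution, on the same variables, is an independence map of $G$. If it is a pair-copula network that is integration-free in the sense of \cite{PCBN}, then its DAG is restricted \cite[Theorem~4.1]{PCBN}. The bound of Theorem~\ref{thm:main} thus applies to its number of arcs.
\end{remark}

Our last result limits how much the examples can be simplified. The fraction of non-adjacent pairs cannot decay faster than $\Delta^{-2}$, and paths of superlogarithmic length are unavoidable.

\begin{proposition}\label{prop:upper}
Let $G$ be a DAG with $n$ nodes and maximum degree at most $\Delta$.
\begin{itemize}
\item[(i)] $G$ has a restricted independence map with at least $\binom{\lceil n/(\Delta+1)\rceil}{2}$ non-adjacent pairs.
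\item[(ii)] For fixed $\Delta$ and $K$, if all paths of $G$ have at most $K\log_2n$ nodes, then $G$ has a restricted independence map with $O(n^2/\log\log n)$ arcs.
\end{itemize}
\end{proposition}

\begin{proof}
For $D\subseteq V$, let $H_D$ have the arc $u\to v$, for $u<v$, whenever $u\in D$, or $v\in D$, or $G$ has a path from $u$ to $v$ within $V\setminus D$. This DAG contains $G$. A node of $D$ is adjacent to all other nodes, so it lies on no active cycle. On $V\setminus D$ the DAG $H_D$ is transitive. There, the common first node of the two paths forming an active cycle would be adjacent to all its other nodes, giving a chord. Hence $H_D$ is a restricted independence map of $G$.

\textbf{(i):} Choose greedily at least $n/(\Delta+1)$ pairwise non-adjacent nodes of $G$, and let $D$ be their complement. They remain non-adjacent in $H_D$.

\textbf{(ii):} We use Valiant's lemma \cite{Valiant}: if a DAG has $m$ arcs and its paths have at most $2^j$ nodes, then for $1\le r\le j$ one can delete at most $rm/j$ arcs so that the remaining paths have at most $2^{j-r}$ nodes. Take the least $j$ with $2^j\ge K\log_2n$, and a constant $r=r(\Delta,K)$ with $(\Delta+1)^{2^{j-r}}\le\sqrt n$. Let $D$ contain one end of each deleted arc, so that $|D|=O(n/\log\log n)$. Within $V\setminus D$, every node is reached from at most $\sqrt n$ nodes. Thus $H_D$ has at most $n|D|+n^{3/2}$ arcs.
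\end{proof}

\section{Conclusion}

The theory of minimal trails in restricted DAGs cannot be carried over to all sparse DAGs by first removing the active cycles. For some DAGs of large constant degree, every way of doing so makes almost all pairs of nodes adjacent, whatever order is chosen.

The bound concerns exact representations on the same nodes, and it does not cover approximations or models with additional latent variables. We have not optimised the exponent of $\Delta$, whose best value lies between $1/80$ and $2$. We also leave open the smallest maximum degree that can force a quadratic number of arcs.

\begin{thebibliography}{10}

\bibitem{BC} J.~Blocki and M.~Cinkoske. A new connection between node and edge depth robust graphs. In \emph{ITCS 2021}, article 69, 2021. arXiv:1910.08920.

\bibitem{DHK} A.~Derumigny, N.~Horsman, and D.~Kurowicka. Minimal trails in restricted DAGs. arXiv preprint, October 2025.

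\bibitem{PCBN} A.~Derumigny, N.~Horsman, and D.~Kurowicka. Restrictions of PCBNs for integration-free computations. arXiv:2510.03518, 2025.

\bibitem{EGS} P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi. On sparse graphs with dense long paths. \emph{Computers \& Mathematics with Applications}, 1:365--369, 1975.

\bibitem{KF} D.~Koller and N.~Friedman. \emph{Probabilistic Graphical Models: Principles and Techniques}. MIT Press, 2009.

\bibitem{LRT} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan. Generalized nested dissection. \emph{SIAM Journal on Numerical Analysis}, 16:346--358, 1979.

\bibitem{Pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{Schnitger} G.~Schnitger. On depth-reduction and grates. In \emph{24th Annual Symposium on Foundations of Computer Science}, pages 323--328, 1983.

\bibitem{SGS} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

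\bibitem{Valiant} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{Mathematical Foundations of Computer Science}, pages 162--176, 1977.

\end{thebibliography}

\end{document}
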